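# Forgetting the Training Set Through the Double Bootstrap of Confident Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap intervals for a convex last layer are justified when its features are independent of the sample. Du, Barut and Jin proposed to learn the features on that same sample and then make the network forget it, but gave no guarantee for this step. We determine what forgetting costs. Any learner that identifies a feature extractor with probability tending to one can be converted, using $1+o(1)$ times as many samples, into one whose output is asymptotically independent of its sample under every distribution. For every identification task, reducing the dependence to $\varepsilon$ costs, up to constant factors, $1/\varepsilon^2$ samples plus the number needed for failure probability $e^{-1/\varepsilon^2}$. The conversion is a black-box double bootstrap, and it extends to approximate learning. Continuous filters are more expensive. In a Gaussian model, a filter with $d$ weights can be learned to accuracy $\alpha$ and safely reused by the bootstrap exactly when $n\gg d^2/\alpha^2$.

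## 1 Introduction

A convenient way to quantify the uncertainty of a convolutional neural network (CNN) is to freeze its features and resample only a convex model on top of them. This is justified when the features come from other data. When they were learned from the data being resampled, the bootstrap treats as fixed something that has already adapted to the noise.

Du, Barut and Jin (2021) meet this problem in their bootstrap of the convexified networks (CCNN) of Zhang, Liang and Wainwright (2017). For settings with no pre-trained network, they suggest training on the sample and then erasing the dependence with irrelevant data, flipped labels or perturbed weights. They acknowledge that these methods lack theoretical support. This leaves a basic question: can features be learned from a sample and yet be nearly independent of it?

The question has three difficulties. Firstly, the output must depend on the population but not on the sample, although the sample is its only source of information. Secondly, independence must hold on every distribution, including those on which the learner hesitates between answers. Finally, the cost in data must be small. Sample splitting gives exact independence with twice the data, whereas the general conversions known to us multiply the sample size by a factor that diverges as the dependence vanishes.

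We make three contributions.

- We give a black-box procedure that turns confidence into independence (Theorem 1). For a consistent selector it needs only $1+o(1)$ times as much data (Corollary 1). Inference after the selection may then ignore the selection, uniformly over all distributions.
- We characterize the sample complexity of forgetting for every identification task, up to absolute constants (Theorem 2).
- We find the sharp threshold for continuous filters in a Gaussian model (Theorem 3). The lower bound concerns bootstrap coverage itself, so it applies to any forgetting method, whether or not that method achieves independence.

Section 2 reviews earlier work. Section 3 defines forgetting and Section 4 describes the procedure. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

One line of work studies inference after selection. Sample splitting is valid under few assumptions (Rinaldo, Wasserman and G'Sell 2019). Randomized selection pays for validity with noise and adjusted intervals (Zrnic and Jordan 2023; Perry, Panigrahi and Witten 2026). Unadjusted intervals are valid where the selected model is essentially deterministic (Zhao, Witten and Shojaie 2021), but guarantees based on consistent selection are not uniform (Leeb and Pötscher 2005).

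A second line studies near independence under the names perfect generalization (Cummings et al. 2016), replicability (Impagliazzo et al. 2022) and TV indistinguishability (Kalavasis et al. 2023). It offers two general constructions. The first runs the learner on about $1/\varepsilon^2$ disjoint batches. The second requires differential privacy at level about $\varepsilon/\sqrt n$, which can square the sample size (Dwork et al. 2015a; Bun et al. 2023). Better bounds have been obtained by analyzing specific test statistics (Liu and Ye 2024; Diakonikolas et al. 2025; Aamand et al. 2025). Hopkins et al. (2024) found the quadratic dependence on dimension for replicable mean estimation.

Our procedure borrows several ideas. Voting over subsamples is used in stability selection (Meinshausen and Bühlmann 2010), private model selection (Thakurta and Smith 2013) and stable bagging (Soloff, Barber and Willett 2024). Its last step is a truncated exponential mechanism (McSherry and Talwar 2007). The analysis uses the entropy proof of Chang's inequality (Impagliazzo, Moore and Russell 2014), and it passes from leave-one-out bounds to independence in the spirit of Feldman and Steinke (2018). The lower bound uses the tracing statistic of Dwork et al. (2015b). As far as we know, the nested score below and the resulting equivalence between confidence and forgetting are new.

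## 3 Forgetful Learners

Let $S=(Z_1,\dots,Z_n)$ be independent observations from a distribution $P$. Let $\mathcal F$ be a countable set of candidate feature extractors, such as subsets of a filter bank or quantized networks. The additional symbol $\bot$ denotes a fixed default extractor. A learner $M$ is a randomized map from samples to $\mathcal F\cup\{\bot\}$, and $M_S$ is the law of its output given $S$.

**Definition 1.** $M$ is *$\varepsilon$-forgetful* if for every $P$ there is a law $Q_P$ such that $\Delta_P(S)=\mathrm{TV}(M_S,Q_P)$ satisfies
$$
\Pr\big[\Delta_P(S)>\varepsilon x\big]\le 2e^{-x^2}\qquad\text{for all }x\ge0 .
$$

This is perfect generalization in total variation, with Gaussian tails. It implies $\mathbb E\Delta_P(S)\le2\varepsilon$.

Our starting point is a possibly randomized *rule* $A$ that maps $m$ observations to a subset of $\mathcal F$. Two candidates are *compatible* if they lie together in some possible output of $A$. The rule has *width* at most $K$ if every set of pairwise compatible candidates has at most $K$ elements. For example:

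- A rule that returns one candidate has width $1$.
- A rule that returns subsets of a class of size $K$ has width at most $K$.
- A rule that returns a ball of radius $r$ has width at most the largest number of candidates in a ball of radius $2r$.

We assume no stability or convexity of $A$.

## 4 Forgetting with the Double Bootstrap

### 4.1 The Procedure

Fix $\varepsilon\in(0,1]$ and a deletion rate $q\in(0,1/8]$. Put $\ell=\log(1/q)$, $\kappa=\log(1+2\sqrt K)$ and
$$
t=c_0\frac{\kappa^2\ell^2}{q\,\varepsilon^2},\qquad \tau=e^{-t},\qquad \lambda=\frac{3\kappa}{t},\qquad B=\lceil K\tau^{-6}\rceil. \tag{1}
$$
The value $c_0=2\cdot10^6$ suffices and is not optimized.

A *thinning* of an index set deletes each element independently with probability $q$. To run $A$ on an index set $I$ means to apply it to the first $m$ observations indexed by $I$. If $|I|<m$, the output is the empty set.

**Algorithm 1: Double Bootstrap Forgetting**

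1. Draw independent thinnings $J_1,\dots,J_B$ of $\{1,\dots,n\}$.
2. For each $j$, run $A$ on $B$ independent thinnings of $J_j$. Let $\hat u_\phi(j)$ be the fraction of these outputs that contain $\phi$.
3. Compute the scores
$$
\hat L_\phi=\log\sum_{j=1}^B\frac1{\tau+1-\hat u_\phi(j)}-\log\sum_{j=1}^B\frac1{\tau+\hat u_\phi(j)} .
$$
4. Set
$$
a_\phi=\big(e^{\lambda(\hat L_\phi-t/3)}-1\big)_+,\qquad a_\bot=\Big(2\sqrt K-\big(\textstyle\sum_{\phi\in\mathcal F}a_\phi^2\big)^{1/2}\Big)_+ . \tag{2}
$$
5. Output $\phi\in\mathcal F\cup\{\bot\}$ with probability proportional to $a_\phi^2$.

A candidate that never appears has $a_\phi=0$, so only finitely many scores are needed.

The score has two useful properties. Firstly, no observation can move it far. A single layer of resampling would fail here, because one rare observation can raise a vote frequency from zero to $1-q$. An average over thinnings limits the effect of an observation in one direction only. Taking a reciprocal and averaging again limits it in both.

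Secondly, the score fluctuates much less than its range. For fixed $q$, an entropy inequality shows that its fluctuations are $O(\sqrt t)$ under every distribution, while a confident rule pushes it close to $\pm t$. The ratio $1/\sqrt t$ determines the remaining dependence.

### 4.2 Transfer to the Convex Layer

Let $\mathcal I(S,\phi)$ be any interval computed from $S$ with features $\phi$, for instance the CCNN bootstrap interval. Let $f_{P,\phi}(x)$ be its population target. If $\hat\phi$ is the output of an $\varepsilon$-forgetful learner on the same $S$, Definition 1 gives
$$
\Big|\Pr\big[f_{P,\hat\phi}(x)\in\mathcal I(S,\hat\phi)\big]-\sum_\phi Q_P(\phi)\Pr\big[f_{P,\phi}(x)\in\mathcal I(S,\phi)\big]\Big|\le2\varepsilon . \tag{3}
$$
The sum is the coverage with independently pre-trained features. A coverage bound that holds for all fixed features therefore transfers with loss at most $2\varepsilon$. The interval uses all $n$ observations and is not widened.

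## 5 Theoretical Results

Our main theorem says that Algorithm 1 always forgets, and that it preserves what the rule learns with high confidence.

**Theorem 1.** *Let $A$ be any rule on $m$ observations with width at most $K$.*

*(i) Algorithm 1 is $\varepsilon$-forgetful.*

*(ii) Let $n\ge\max\{m/(1-4q),\,3t/q\}$. Suppose that for a distribution $P$ there are a candidate $\phi^*$ and a set $G\subseteq\mathcal F$ with*
$$
\Pr\big[\phi^*\in A(Z_1,\dots,Z_m)\subseteq G\big]\ge1-e^{-2t}.
$$
*Then, under $P$, Algorithm 1 outputs an element of $G$ with probability at least $1-10e^{-t}$.*

With $q=1/8$ we have $t\asymp\log^2(2K)/\varepsilon^2$, and $n=\max\{2m,24t\}$ observations suffice. Letting $q$ tend to zero removes the factor of two.

**Corollary 1.** *Let $A_m$ be selectors that, from $m$ observations, return $\phi^*(P)$ with probability tending to one uniformly over $P\in\mathcal P_m$. Let $R_m\to\infty$ arbitrarily slowly. Then there are learners that use $(1+o(1))m$ observations and at most $R_m$ runs of $A_m$, have the same recovery property, and are $o(1)$-forgetful.*

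The candidate set and the sample space may grow arbitrarily with $m$. The forgetting guarantee covers all distributions, including those outside $\mathcal P_m$.

The next theorem shows that the exchange of confidence for independence is optimal for every task. An *identification task* consists of a family $\mathcal P$ and a nonconstant map $\phi^*:\mathcal P\to\mathcal F$. Let $N_{\rm conf}(\beta)$ be the least sample size at which some learner returns $\phi^*(P)$ with probability at least $1-\beta$ for all $P\in\mathcal P$. Let $N_{\rm forget}(\varepsilon)$ be the least sample size at which an $\varepsilon$-forgetful learner does so with probability at least $3/4$.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for every identification task and every $\varepsilon\le\varepsilon_0$,*
$$
N_{\rm forget}(\varepsilon)\asymp N_{\rm conf}\big(e^{-1/\varepsilon^2}\big)+\frac1{\varepsilon^2},
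$$
*with absolute implied constants.*

For a continuous filter with $d$ weights, $\log K$ is of order $d$, so Theorem 1 pays a factor $d^2$. One might hope to pay less by asking only for correct bootstrap coverage. Our last theorem rules this out.

Consider the template model in which the label $y$ is uniform on $\{\pm1\}$ and the patch is $y\theta$ plus standard Gaussian noise in $\mathbb R^d$. The optimal filter is $\theta$. The signed patches $Z_i\sim N(\theta,I_d)$ are independent of the labels. The convex layer mixes the learned filter $\phi\in\mathbb R^d$ with a fixed pre-trained filter $\theta_0$:
$$
\hat c=\arg\min_{c\in\mathbb R}\sum_{i=1}^n\|Z_i-\theta_0-c(\phi-\theta_0)\|^2 .
$$
Its population target is $c(\phi)=\langle\theta-\theta_0,\phi-\theta_0\rangle/\|\phi-\theta_0\|^2$. Let $\mathcal I$ be Efron's equal-tailed percentile interval of fixed level $1-\gamma$, computed with $\phi$ frozen. If $\phi=\theta_0$, set $\mathcal I=\mathbb R$. Write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\gamma/2)$.

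A sequence of learners is *accurate* if $\inf_\theta\Pr_\theta[\|\phi-\theta\|\le\alpha]\to1$, where $\alpha\le1$ may depend on $n$.

**Theorem 3.** *Let $d\to\infty$, $d/n\to0$ and $d/(\alpha\sqrt n)\to\delta\in[0,\infty]$.*

*(i) If $\delta>0$, then for every accurate sequence of learners there are $\theta,\theta_0$, depending on $n$, such that*
$$
\liminf\Pr\big[\mathcal I\text{ lies entirely above }c(\phi)\big]\ge\Phi(\delta-z)>\gamma/2 .
$$
*In particular, the coverage tends to zero when $\delta=\infty$.*

*(ii) If $\delta=0$, Algorithm 1 yields an accurate sequence for which $\mathcal I$ misses on each side with probability at most $\gamma/2+o(1)$, uniformly in $\theta$ and $\theta_0$.*

Learning alone needs about $d/\alpha^2$ observations, so safe reuse costs an extra factor $d$. Part (i) applies to the three methods of Du, Barut and Jin whenever they leave an accurate filter in the network. It also shows that $\log^2(2K)$ in Theorem 1 cannot be replaced by anything of smaller order.

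We note the limits of these results.

- Algorithm 1 makes $B^2=e^{O(t)}$ runs of $A$. This number does not depend on $n$, but the procedure is not practical with our constants.
- Where $A$ is not confident, the output may be $\bot$. Inequality (3) still holds, but the features need not be useful.
- The lower bound in Theorem 2 uses the Gaussian tails in Definition 1. We do not claim it under a bound on $\mathbb E\Delta_P$ alone.
- Theorem 3(i) is a worst case over $\theta$ and $\theta_0$. It does not exclude validity for one particular convex layer.

## 6 Examples

### 6.1 Filter Selection Versus Sample Splitting

In the template model, let $\theta$ be one of $D\to\infty$ known orthogonal filters of fixed norm $r$, and put $m^*=2\log D/r^2$. The filter with the largest empirical response is the Bayes choice under the uniform prior. The maximum of $D$ standard normals is $(1+o_P(1))\sqrt{2\log D}$. Hence, for fixed $c\in(0,1)$, recovery succeeds with $(1+c)m^*$ observations and is impossible with $(1-c)m^*$.

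Suppose $n=(1+c)m^*$. A split that recovers the filter leaves at most $(c+o(1))m^*$ observations for inference. Corollary 1 recovers the filter and leaves all $n$. Splitting therefore lengthens a root-$n$ interval by a factor of at least $\sqrt{(1+c)/c}-o(1)$, which is unbounded as $c\to0$.

### 6.2 Separable Data

Suppose that some CNN described by $b$ bits classifies the population perfectly. Let $A$ return all $b$-bit networks with zero training error, and let $G$ contain those with population error at most $\alpha$. Here $K\le2^b$, and the event in Theorem 1(ii) fails with probability at most $2^be^{-\alpha m}$. We obtain an $\varepsilon$-forgetful learner of error $\alpha$ from
$$
n=O\Big(\frac{b^2}{\alpha\varepsilon^2}\Big)
$$
observations. The standard exponential mechanism at privacy level $\varepsilon/\sqrt n$ gives $\alpha^2$ in place of $\alpha$.

### 6.3 Replicable Testing

A hypothesis test is a rule of width one. Given a forgetful test, accept when its acceptance probability exceeds a shared uniform random number. Two runs on independent samples then disagree with probability at most $4\varepsilon$. Theorem 2 thus gives, for *every* testing problem, a $\rho$-replicable test using
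$$
O\big(N_{\rm conf}(e^{-1/\rho^2})+\rho^{-2}\big)
$$
observations, for all sufficiently small $\rho$.

For example, testing uniformity on $D$ points at distance $\alpha$ has $N_{\rm conf}(\beta)=O\big((\sqrt{D\log(1/\beta)}+\log(1/\beta))/\alpha^2\big)$ (Diakonikolas et al. 2018). Substitution gives $O(\sqrt D/(\alpha^2\rho)+1/(\alpha^2\rho^2))$. This recovers the known replicable rate without any analysis of a test statistic.

## 7 Conclusion

Features can be learned from a sample and still be nearly independent of it, and the price is that of learning them with very high confidence. For consistently identifiable features this price is asymptotically zero, so forgetting can improve on sample splitting. For continuous Gaussian filters it is a factor of the dimension, and asking only for bootstrap coverage does not lower it. It remains open whether the number of runs in Algorithm 1 can be made polynomial in $1/\varepsilon$.

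## Appendix A: Proofs of Theorem 1 and Corollary 1

We first analyze the procedure with exact averages and then control the Monte Carlo error. All norms are Euclidean.

Fix $S$. For $J\subseteq[n]$, let $u_\phi(J)$ be the probability that $\phi$ belongs to the output of $A$ on a thinning of $J$. With $J$ a thinning of $[n]$, define
$$
V_\phi^+=\mathbb E_J\frac1{\tau+1-u_\phi(J)},\qquad V_\phi^-=\mathbb E_J\frac1{\tau+u_\phi(J)},\qquad L_\phi=\log\frac{V_\phi^+}{V_\phi^-}.
$$
Define $L^i_\phi$ in the same way with $J\setminus\{i\}$ in place of $J$. It does not depend on $Z_i$.

**Lemma 1.** *For every $S$ and $\phi$,*
$$
\max_i|L_\phi-L_\phi^i|\le2\ell,\qquad \sum_{i=1}^n(L_\phi-L_\phi^i)^2\le\frac{16\ell^2t}{q}.
$$

*Proof.* Let $g$ be either $u_\phi$ or $1-u_\phi$. Put
$$
f=\frac1{\tau+g},\qquad V=\mathbb E_Jf(J),\qquad \rho_i=\frac{\mathbb E_Jf(J\setminus\{i\})}{V}.
$$
The value $g(J)$ is the mean of a nonnegative quantity over thinnings of $J$. Restricting to the thinnings that omit $i$ gives $g(J)\ge q\,g(J\setminus\{i\})$. Hence $f(J)\le f(J\setminus\{i\})/q$, so $\rho_i\ge q$.

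Let $\mu$ be the law of $J$, and define the probability measure $\nu(J)=\mu(J)f(J)/V$. Then $\nu(i\notin J)=q\rho_i$, so $\rho_i\le1/q$. We have shown that $|\log\rho_i|\le\ell$.

Since $1/(1+\tau)\le f\le1/\tau$,
$$
\mathrm{KL}(\nu\|\mu)\le\log(1+e^t)\le2t.
$$
The measure $\mu$ is a product, so this divergence is at least the sum of the divergences of the $n$ marginals. With $h(x)=x\log x-x+1\ge0$, the $i$th marginal divergence is
$$
q\,h(\rho_i)+(1-q)\,h\Big(\frac{1-q\rho_i}{1-q}\Big)\ge q\,h(\rho_i).
$$
Therefore $\sum_ih(\rho_i)\le2t/q$.

The ratio $h(e^x)/x^2=\int_0^1se^{sx}\,ds$ increases with $x$, and $h(q)\ge h(1/8)>1/2$. Thus $(\log\rho)^2\le2\ell^2h(\rho)$ for all $\rho\ge q$. It follows that
$$
\sum_i(\log\rho_i)^2\le4\ell^2t/q.
$$
Finally, $L_\phi^i-L_\phi$ is the difference of the values of $\log\rho_i$ for the two choices of $g$. Both claims follow from the triangle inequality. ∎

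**Lemma 2.** *For every $S$, at most $K$ candidates have $L_\phi>0$.*

*Proof.* If distinct candidates $\phi,\phi'$ are incompatible, then $u_\phi+u_{\phi'}\le1$. This gives $V_\phi^+\le V_{\phi'}^-$ and $V_{\phi'}^+\le V_\phi^-$, so $L_\phi+L_{\phi'}\le0$. The candidates with positive scores are therefore pairwise compatible. ∎

For a score vector $L$, compute $a=(a_\phi)_{\phi\in\mathcal F}$ and $a_\bot$ from (2). Put $w=(a,a_\bot)$ and $\psi(L)=w/\|w\|$. The output law is the coordinatewise square $\psi(L)^2$. By Cauchy–Schwarz, nonnegative unit vectors satisfy
$$
\mathrm{TV}(\psi^2,\psi'^2)\le\|\psi-\psi'\|. \tag{4}
$$

**Lemma 3.** *Suppose $L$ has at most $K$ positive entries. There are weights $\pi_\phi\ge0$, depending only on $L$, with $\sum_\phi\pi_\phi\le1$ and*
$$
\|\psi(L)-\psi(L')\|^2\le180\lambda^2\sum_\phi\pi_\phi(L_\phi-L'_\phi)^2
$$
*whenever $\sup_\phi|L_\phi-L'_\phi|\le1/\lambda$.*

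*Proof.* Let $H=\{\phi:L_\phi>0\}$. Since $1/\lambda\le t/3$, both $a_\phi$ and $a'_\phi$ vanish outside $H$. On $H$, the mean value theorem gives
$$
|a_\phi-a'_\phi|\le e\lambda(1+a_\phi)|L_\phi-L'_\phi| .
$$
Because $\|a\|+a_\bot\ge2\sqrt K$, we have $\|w\|^2\ge2K$. Hence
$$
\sum_{\phi\in H}(1+a_\phi)^2\le2K+2\|a\|^2\le3\|w\|^2 .
$$
Also $|a_\bot-a'_\bot|\le\|a-a'\|$, so
$$
\|\psi(L)-\psi(L')\|^2\le\frac{4\|w-w'\|^2}{\|w\|^2}\le\frac{8\|a-a'\|^2}{\|w\|^2}.
$$
Take $\pi_\phi=(1+a_\phi)^2/(3\|w\|^2)$ on $H$ and zero elsewhere, and use $24e^2<180$. ∎

**Lemma 4.** *For every $S$, the output law of Algorithm 1 is within $8\tau$ of $\psi(L)^2$ in total variation.*

*Proof.* Each output of $A$ has at most $K$ elements, so its indicator vector has norm at most $\sqrt K$. Thus $\|u(J)\|\le\sqrt K$ and $\mathbb E\|\hat u(j)-u(J_j)\|\le\sqrt{K/B}$.

Let $k(x)$ be either $1/(\tau+x)$ or $1/(\tau+1-x)$, applied coordinatewise. On $[0,1]$ it is $\tau^{-2}$-Lipschitz and at least $1/2$. The vectors $k(u(J_j))-k(0)$ are independent and identically distributed, with norm at most $\tau^{-2}\sqrt K$. Adding the inner and outer errors gives
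$$
\mathbb E\Big\|\frac1B\sum_jk(\hat u(j))-\mathbb E_Jk(u(J))\Big\|\le2\tau^{-2}\sqrt{K/B}\le2\tau .
$$
The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so $D=\sup_\phi|\hat L_\phi-L_\phi|$ satisfies $\mathbb ED\le8\tau$.

When $D\le1/\lambda$, Lemmas 2 and 3 and (4) give $\mathrm{TV}(\psi(\hat L)^2,\psi(L)^2)\le14\lambda D$. When $D>1/\lambda$, this bound is trivial. Since $14\lambda\le1$, averaging over the Monte Carlo draws proves the claim. ∎

**Proof of Theorem 1(i).** We use two standard inequalities. Let $F$ be a bounded function of independent variables, and let $F_i$ be any bounded function that does not depend on the $i$th variable. The Efron–Stein inequality gives
$$
\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2 .
$$
The modified logarithmic Sobolev inequality gives, for real $s$,
$$
s\,\mathbb E[Fe^{sF}]-\mathbb Ee^{sF}\log\mathbb Ee^{sF}\le\sum_i\mathbb E\Big[e^{sF}\big(e^{-s(F-F_i)}+s(F-F_i)-1\big)\Big] \tag{5}
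$$
(Boucheron, Lugosi and Massart 2013, Theorems 3.1 and 6.6).

Write $\psi=\psi(L)$, $\psi^i=\psi(L^i)$ and $v=\varepsilon^2/64$. By (1), $2\ell\le1/\lambda$. Lemmas 1 and 2 therefore allow us to apply Lemma 3 to every $L^i$, with the same weights $\pi$ for all $i$. For every $S$ this gives
$$
\sum_i\|\psi-\psi^i\|^2\le180\lambda^2\cdot\frac{16\ell^2t}q=\frac{25920\,\kappa^2\ell^2}{qt}\le v \tag{6}
$$
and
$$
\max_i\|\psi-\psi^i\|\le\frac{81\kappa\ell}t\le v. \tag{7}
$$

Now let $S\sim P^n$ for an arbitrary $P$. Put $F=\|\psi-\mathbb E\psi\|$ and $F_i=\|\psi^i-\mathbb E\psi\|$. Applying Efron–Stein to each coordinate of $\psi$ and using (6) gives $\mathbb EF^2\le v$.

We have $|F-F_i|\le\|\psi-\psi^i\|$, and $e^{-x}+x-1\le x^2$ for $|x|\le1$. By (6) and (7), the right side of (5) is at most $s^2v\,\mathbb Ee^{sF}$ for $0<s\le1/v$. Equivalently, $s^{-1}\log\mathbb Ee^{sF}$ has derivative at most $v$ on this range. Integration yields
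$$
\log\mathbb Ee^{s(F-\mathbb EF)}\le s^2v .
$$
For $0\le y\le2$, Markov's inequality with $s=y/(2v)$ gives
$$
\Pr[F>\sqrt v+y]\le e^{-y^2/(4v)} . \tag{8}
$$
Since $F\le2$, this also holds for $y>2$.

The vector $\mathbb E\psi$ is nonnegative and nonzero. Let $Q_P$ be the coordinatewise square of $\mathbb E\psi/\|\mathbb E\psi\|$. This unit vector is within $2F$ of $\psi$. Lemma 4, inequality (4) and $8\tau\le\sqrt v$ now give
$$
\Delta_P(S)\le2F+\sqrt v.
$$
By (8), $\Delta_P(S)\le(3+4x)\sqrt v$ with probability at least $1-e^{-x^2}$. For $x\ge3/4$ this bound is at most $8x\sqrt v=\varepsilon x$. For $x<3/4$ the requirement of Definition 1 is trivial. ∎

**Proof of Theorem 1(ii).** Let $J$ be a thinning of $[n]$ and $I$ a thinning of $J$. The number of deleted indices is binomial with mean at most $2qn$. By Chernoff's bound, it exceeds $4qn$ with probability at most $e^{-2qn/3}\le\tau^2$. Otherwise $|I|\ge m$, and $A$ is applied to a sample from $P^m$.

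Let $\beta(J)$ be the probability, given $S$ and $J$, that the output on $I$ omits $\phi^*$ or is not contained in $G$. Its overall mean is at most $2\tau^2$. By Markov's inequality, $\mathbb E_J\beta(J)\le\tau$ except on a set of samples of probability at most $2\tau$. Fix $S$ outside that set.

If $g(J)\in[0,1]$ has mean at most $\tau$, convexity gives
$$
\mathbb E_J\frac1{\tau+g}\ge\frac1{2\tau},\qquad \mathbb E_J\frac1{\tau+1-g}\le\mathbb E_J\Big[\frac{1-g}{1+\tau}+\frac g\tau\Big]\le2 .
$$
This applies to $g=1-u_{\phi^*}$ and to $g=u_\phi$ for each $\phi\notin G$, since all of these are bounded by $\beta(J)$. We obtain
$$
L_{\phi^*}\ge t-\log4\ge2t/3,\qquad L_\phi\le\log4-t<0\quad(\phi\notin G).
$$
Hence $a_{\phi^*}\ge e^\kappa-1=2\sqrt K$, so $a_\bot=0$. Also $a_\phi=0$ outside $G$. The law $\psi(L)^2$ is therefore supported on $G$. Lemma 4 adds at most $8\tau$ to the failure probability. ∎

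**Proof of Corollary 1.** Take $K=1$, $G=\{\phi^*(P)\}$, $q=\varepsilon=1/j$ and $n=\lceil m/(1-4q)\rceil$. For each fixed $j\ge8$, the numbers $t$ and $B$ are constants. For all large $m$, the failure probability of $A_m$ is at most $e^{-2t}$, and also $n\ge3t/q$ and $B^2\le R_m$. Let $j$ tend to infinity slowly enough that these three conditions continue to hold, and apply Theorem 1. ∎

## Appendix B: Proof of Theorem 2

If a learner fails with probability $\beta\le1/16$, the majority of $r$ independent runs fails with probability at most $2^r\beta^{r/2}\le\beta^{r/4}$. Thus, for each fixed $c>0$ and all sufficiently small $\varepsilon$,
$$
N_{\rm conf}(e^{-c/\varepsilon^2})\asymp N_{\rm conf}(e^{-1/\varepsilon^2}), \tag{9}
$$
with constants depending only on $c$. The upper bound follows from (9) and Theorem 1 with $K=1$ and $q=1/8$.

For the lower bound, let $M$ be an $\varepsilon$-forgetful learner on $n$ observations with success probability at least $3/4$, and let $\varepsilon\le1/24$. For $P\in\mathcal P$,
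$$
Q_P(\phi^*(P))\ge3/4-2\varepsilon\ge2/3 . \tag{10}
$$
Consider the learner that returns the candidate with $M_S$-probability above $1/2$, if there is one. It is correct whenever $\Delta_P(S)\le1/7$, so it fails with probability at most $2e^{-1/(49\varepsilon^2)}$. By (9), $N_{\rm conf}(e^{-1/\varepsilon^2})=O(n)$.

It remains to show that $n\gtrsim\varepsilon^{-2}$. We adapt the coin argument of Impagliazzo et al. (2022). Choose $P,P'\in\mathcal P$ with different answers, and set
$$
P_\omega=\cos^2(\omega)\,P+\sin^2(\omega)\,P',\qquad \omega\in[0,\pi/2].
$$
The mixing coins at $\omega$ and $\omega'$ have Hellinger affinity $\cos(\omega-\omega')$. By data processing,
$$
\mathrm{TV}(P_\omega^n,P_{\omega'}^n)\le\sqrt{1-\cos^{2n}(\omega-\omega')}\le\sqrt n\,|\omega-\omega'| .
$$
Divide $[0,\pi/2]$ into at most $5\sqrt n$ steps of length at most $1/(2\sqrt n)$. The event $\{\Delta_{P_\omega}\le2\varepsilon\}$ has $P_\omega^n$-probability above $3/4$. At adjacent grid points the sample laws are within $1/2$ in total variation, so the two events intersect. A sample in the intersection shows that $\mathrm{TV}(Q_{P_\omega},Q_{P_{\omega'}})\le4\varepsilon$. Summing over the steps and using (10) gives
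$$
1/3\le\mathrm{TV}(Q_P,Q_{P'})\le20\varepsilon\sqrt n .\qquad∎
$$

## Appendix C: Proof of Theorem 3

**The bootstrap interval.** Let $\xi=\sqrt n(\bar Z-\theta)\sim N(0,I_d)$. For $\phi\ne\theta_0$, put $u=(\phi-\theta_0)/\|\phi-\theta_0\|$ and $T=\langle u,\xi\rangle$. A bootstrap replicate satisfies
$$
\sqrt n\,\|\phi-\theta_0\|\,\big(\hat c^*-c(\phi)\big)=T+n^{-1/2}\sum_i\langle u,Z_i^*-\bar Z\rangle .
$$
Since $d/n\to0$, the sample covariance converges to the identity in operator norm, and $\max_i\|Z_i-\bar Z\|/\sqrt n\to0$, both in probability. By the Berry–Esseen theorem, the last sum is conditionally asymptotically standard normal, uniformly over unit vectors $u$. Therefore
$$
\sqrt n\,\|\phi-\theta_0\|\,\big(\mathcal I-c(\phi)\big)=\big[T-z+o_P(1),\;T+z+o_P(1)\big]. \tag{11}
$$
The errors are bounded in terms of the residuals $Z_i-\bar Z$ alone, so they are uniform in $\theta$, $\theta_0$ and the learner.

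**Part (i).** Draw $\theta\sim N(0,I_d)$ and set $\theta_0=\theta$. The posterior of $\theta$ has a density, so $\phi\neq\theta$ almost surely.

Given $\xi$, the mean $\bar Z$ has law $N(\xi/\sqrt n,I_d)$. Its expected total variation distance from $N(0,I_d)$ is at most $\sqrt{d/n}\to0$. The residuals and labels are independent of $(\xi,\bar Z)$, and $\phi$ is generated from them and $\bar Z$. Consequently, with $r=\sqrt n(\phi-\bar Z)$, the law of $(r,\xi)$ is within $o(1)$ in total variation of a law under which $\xi\sim N(0,I_d)$ is independent of $r$.

The accuracy event is $\{\|r+\xi\|\le\alpha\sqrt n\}$, and
$$
T=\frac{\|r\|}{\|r+\xi\|}\,N+\frac{\|\xi\|^2}{\|r+\xi\|},\qquad N=\frac{\langle r,\xi\rangle}{\|r\|}, \tag{12}
$$
where we take $N=\xi_1$ if $r=0$. Both depend only on $(r,\xi)$, so we may work under the independent law. There $N$ is standard normal and $\|\xi\|^2=d+O_P(\sqrt d)$. With $R^2=\|r\|^2+d$, it follows that $\|r+\xi\|=R+O_P(1)$. We distinguish two cases.

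- If $R\ge d^{3/4}$, the first term of (12) is $N+o_P(1)$. On the accuracy event, the second is at least $(1-o_P(1))\,d/(\alpha\sqrt n)$.
- If $R<d^{3/4}$, the first term is $O_P(1)$ and the second is at least $(1-o_P(1))\,d^{1/4}$.

Hence $\Pr[T\ge N+\delta']\to1$ for every finite $\delta'<\delta$. By (11), the probability that $\mathcal I$ lies above $c(\phi)$, averaged over the prior, has lower limit at least $\Phi(\delta'-z)$. Let $\delta'\uparrow\delta$, and for each $n$ choose a $\theta$ that attains at least the average.

**Part (ii).** Choose $\varepsilon\to0$ with $d^2/\varepsilon^2=o(\alpha^2n)$. Take $q=1/8$ and $m=\lfloor n/2\rfloor$. Let $\mathcal F$ be the lattice $\frac{\alpha}{2\sqrt d}\mathbb Z^d$, and interpret $\bot$ as the zero filter. Let $A$ return the lattice points within $\alpha/2$ of the mean $\bar Z_m$ of its observations.

A pairwise compatible set has diameter at most $\alpha$. Comparing the volume of its lattice cells with that of a ball of radius $5\alpha/4$ shows that $K=e^{O(d)}$. Thus $t=O(d^2/\varepsilon^2)=o(\alpha^2n)$.

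By Gaussian concentration, for large $n$ and with probability at least $1-e^{-2t}$,
$$
\|\bar Z_m-\theta\|\le\frac{\sqrt d+2\sqrt t}{\sqrt m}\le\frac\alpha4 .
$$
The lattice point nearest to $\theta$ is within $\alpha/4$ of it. On this event the output of $A$ therefore contains that point, and all its elements are within $\alpha$ of $\theta$. Theorem 1 shows that Algorithm 1 is accurate and $\varepsilon$-forgetful.

For any fixed $\phi\ne\theta_0$, the statistic $T$ is standard normal. By (11), each tail error is then $\gamma/2+o(1)$, uniformly in $\phi$, $\theta$ and $\theta_0$. For $\phi=\theta_0$ the interval never misses. As in (3), replacing a fixed filter by the learned one adds at most $2\varepsilon=o(1)$ to each tail error. ∎
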